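# A Phase Transition for Temporal Generalization Estimation in Evolving Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) is deployed when a growing graph has $n$ labelled nodes, and no label is seen afterwards. How accurately can its error be estimated once the graph has $T$ nodes? Lu et al. (2024) posed this problem and found empirically that graph reconstruction helps. We determine its minimax rate in a two-class preferential attachment model with independent edges, allowing arbitrary feature drift and arbitrary GNNs of bounded depth. The optimal error has order $N^{-1/2}$, where $N$ is an effective number of labels. Below an explicit homophily threshold, $N=n(T/n)^{\rho}$ for an explicit, continuously varying exponent $\rho<1/2$. Above it, $N=T$, so the exponent jumps from $1/2$ to $1$. For the Barabási–Albert kernel the threshold is zero, and the rate is $T^{-1/2}$ up to logarithms. The optimal estimator deletes one edge at a time and tests how well the GNN outputs reconstruct it.

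## 1 Introduction

A deployed GNN keeps making predictions while its graph grows, and the labels collected before deployment soon cover a negligible share of the nodes. Lu et al. (2024) asked how to monitor its loss without further annotation. Their method, SMART, relies on reconstructing a perturbed graph. It performs well in experiments, but their theorems concern the deterioration of the GNN and do not bound the error of any estimator.

It is not clear that such a bound should exist. For independent samples, unlabelled data cannot identify accuracy under unrestricted shift (Garg et al., 2022). In a growing graph, however, chains of edges tie new nodes to old labels. Each edge weakens the evidence, while the number of chains increases. We find the exact outcome of this competition.

Our contributions are the following.

- We prove a lower bound for every label-free estimator. Its exponent comes from a new information recursion, which avoids the constant factor that information percolation loses in block models. Here such a loss would change the exponent. (see Section 2.3)
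- We attain this bound with a reconstruction estimator. It assumes nothing about the features, the accuracy of the GNN, or its smoothness. (see Section 3)
- We specialize to Barabási–Albert and uniform attachment kernels. The accumulated error of Lu et al. is polynomial in the horizon below the threshold and polylogarithmic above it. (see Section 4)

## 2 Preliminary

### 2.1 Notations

**Graph.** Node $v$ arrives at time $v$, with feature $x_v$ and label $y_v\in\{\pm1\}$. The number of edges between $u$ and $v$ is $A_{uv}$. We write $[n]=\{1,\dots,n\}$.

**Graph Evolution Process.** Fix a density $\beta>0$, an attachment strength $\gamma\in[0,1/2]$, and a homophily parameter $\theta$ with $0<|\theta|<1$. For real $s,t>0$, let
$$k(s,t)=\beta\,(s\wedge t)^{-\gamma}(s\vee t)^{\gamma-1},\qquad J=\theta^2k .$$
This is the standard kernel of preferential attachment type (Mörters & Schleicher, 2025). Uniform attachment corresponds to $\gamma=0$, and Barabási–Albert attachment to $\gamma=1/2$.

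**Constants.** Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\beta,\gamma,\theta$ and the depth $L$. Throughout, $n$ exceeds such a constant. A term $o(1)$ vanishes as $n\to\infty$, uniformly in $T$.

### 2.2 Problem Formulation

A *GNN of depth $L$* is any rule whose output $F_v$ is determined by the subgraph induced on the nodes within distance $L$ of $v$, including their features and arrival times. The rule may be trained on the labelled graph on $[n]$. For a loss $\ell$ with values in $[0,1]$, the target is
$$R_T=\frac1T\sum_{v\le T}\ell(F_v,y_v),$$
where the GNN is run on the graph at time $T$. An estimator $\hat R_T$ sees this graph, the arrival times, the features, the GNN, and $y_1,\dots,y_n$. It may be randomized.

### 2.3 Unavoidable Estimation Error as the Graph Grows

**Assumption 1 (Graph Evolution Process).** (1) Features and labels are fixed sequences. (2) The $A_{uv}$, $u<v$, are independent Poisson variables with means $k(u,v)(1+\theta y_uy_v)$, and $\beta,\gamma,\theta$ are known. (3) The classes are balanced: $\left|\sum_{n<v\le t}y_v\right|\le t^{3/4}$ for all $t>n$.

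**Remark 1.** The relation between features and labels may change arbitrarily at every step. Random features are covered by conditioning, provided they are independent of the edges given the labels. Independent uniform labels satisfy (3) with probability $1-o(1)$, by Hoeffding's inequality.

Put $\lambda=\beta\theta^2$ and $\lambda_c=(1-2\gamma)/4$. For $\lambda\le\lambda_c$, let
$$\rho=\tfrac12-\sqrt{(1-2\gamma)(\lambda_c-\lambda)}\ \in(\gamma,\tfrac12].$$
The *effective number of labels* is
$$N=\begin{cases}n\,(T/n)^{\rho},&\lambda\le\lambda_c,\\ T,&\lambda>\lambda_c.\end{cases}$$

**Theorem 1.** *Let $T\ge2n$, and take the classifier $F_v=x_v$ with the zero-one loss. For every estimator, there are balanced labels and features in $\{\pm1\}$ such that*
$$\mathbb P\left(|\hat R_T-R_T|\ge cN^{-1/2}\right)\ge c .$$

**Remark 2.** The proof is in Appendix B. In the hard instances, the classifier is perfect at deployment. Afterwards it is slightly better or slightly worse than chance, and the features have the same distribution in both cases.

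## 3 Methodology

### 3.1 Why Counting Agreements Is Not Enough

One could compare the prediction at a new node with the labels of its labelled neighbours. This has two defects. First, only about $n(T/n)^\gamma$ edges join $[n]$ to the newest half of the graph, and $\gamma<\rho$. Second, the GNN has already used those edges, so it can agree with a neighbour without being correct. We address the first defect with long paths and the second with edge deletion.

### 3.2 Carrying Old Labels Forward

Choose $\tau=n2^j$ with $\tau\le T<2\tau$, and set $p=\beta/(4\tau)$. Independently *mark* each edge $uv$ not inside $[n]$ with probability $p/k(u,v)\le1/2$. The marked counts $H_{uv}$ are Poisson with means $p(1+\theta y_uy_v)$, and they are independent of $A-H$.

Merge the labelled nodes into a root $o$, and define
$$X_{uv}=\theta\big(A_{uv}-H_{uv}-k(u,v)+p\big),\qquad X_{ov}=\sum_{u\le n}y_uX_{uv}.$$
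The *pseudo-label* $z_v$ is the sum of $\prod_{e\in P}X_e$ over admissible paths $P=(o,v_1,\dots,v_l)$ ending at $v$. A path is admissible if it is self-avoiding and satisfies the following condition.

- If $\lambda<\lambda_c$: $l\ge1$ and $ne^{\kappa i}\le v_i\le\tau$ for every $i$, where $\kappa=\frac\lambda2\left[(\rho-\gamma)^{-2}-(1-\gamma-\rho)^{-2}\right]>0$.
- If $\lambda>\lambda_c$: $l=\lceil C_1\log\tau\rceil$ and $\delta^2\tau<v_i\le\delta\tau$ for every $i$.

When $\tau\le C_0n$, we instead set $z_v=y_v\mathbf 1\{v\le n\}$. The constants $C_0,C_1,\delta$ are chosen in the proof.

### 3.3 Estimation by Edge Reconstruction

Write $\ell(F_v,y)=a_v+b_vy$. Both coefficients are observable, and $|b_v|\le1/2$. Define vectors in $\mathbb R^2$ by
$$\mathbf g_v=\left(\frac{z_v}{\|z\|},\frac{b_v}{\sqrt T}\right),\qquad \mathbf w=\sum_{v\le T}y_v\mathbf g_v ,$$
with $0/0=0$. Then $R_T=T^{-1}\sum_va_v+\mathbf w_2/\sqrt T$.

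**Edge Reconstruction.** For $e=\{u,v\}$, let $\Phi_e=\mathbf g_u\mathbf g_v^\top+\mathbf g_v\mathbf g_u^\top$. Let $\Phi_e^-$ be the same matrix after deleting one marked copy of $e$ and rerunning the GNN. Set
$$B=\sum_v\mathbf g_v\mathbf g_v^\top+\sum_{e=\{u,v\}\subset[n]}y_uy_v\Phi_e+\frac1{p\theta}\sum_{e\not\subset[n]}\left(H_e\Phi_e^--p\,\Phi_e\right).\tag{1}$$
Because of the deletion, $B-\mathbf w\mathbf w^\top$ has mean exactly zero for every GNN.

**Rank-One Fit.** Choose $\hat{\mathbf w}$ to minimize $\|B-\hat{\mathbf w}\hat{\mathbf w}^\top\|_F$, with $\hat{\mathbf w}_1\ge0$. Output
$$\hat R_T=\frac1T\sum_va_v+\frac{\hat{\mathbf w}_2}{\sqrt T}.\tag{2}$$

Let $D_T=1$ if $\gamma<1/2$, and $D_T=(\log T)^L$ if $\gamma=1/2$.

**Theorem 2.** *Suppose Assumption 1 holds and $\lambda\ne\lambda_c$. For every $T>n$ and every GNN of depth $L$, there is an event $\Omega$ such that*
$$\mathbb P(\Omega^c)\le\frac{C\log^2n}{n},\qquad \mathbb E\left[|\hat R_T-R_T|\,\mathbf 1_\Omega\right]\le C\sqrt{D_T/N}.$$
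*A modified estimator satisfies the same bounds with $N$ computed from any fixed $\lambda'\in(0,\lambda]\setminus\{\lambda_c\}$, including when $\lambda=\lambda_c$. The constants then also depend on $\lambda'$. If $\lambda'\le\lambda/(1+|\theta|)$, the labels need not be balanced.*

**Remark 3.** The proof is in Appendix C. For $\gamma<1/2$ and $\lambda\neq\lambda_c$, Theorems 1 and 2 show that the minimax error at any fixed, sufficiently high confidence level is $\Theta(N^{-1/2})$, uniformly over $T\ge2n$. At $\lambda=\lambda_c$, they identify the exponent of $T/n$ in $N$ as $1/2$.

## 4 A Closer Look at Barabási–Albert and Uniform Attachment

**Barabási–Albert Kernel.** Here $\lambda_c=0$. For every $\theta\ne0$, and for all features and labels, balanced or not, the estimation error is $T^{-1/2}$ up to a power of $\log T$. Up to that factor, this is the accuracy obtained by annotating a random half of the current graph.

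**Uniform Attachment.** Here $\lambda_c=1/4$ and $\rho=(1-\sqrt{1-4\lambda})/2$. Suppose each new node brings five edges on average. If $60\%$ of edges join equal labels, then $\theta=0.2$ and $\rho\approx0.276$. If $62\%$ do, then $N=T$.

**Accumulated Error.** Lu et al. measure an estimator through $\mathcal E=\sum_{n<t\le T}(\hat R_t-R_t)^2$.

**Theorem 3.** *Under Assumption 1, let $n\to\infty$ with $Cn\le T\le e^{\sqrt n}$.*

1. *If $\lambda<\lambda_c$, our estimator has $\mathcal E=O_{\mathbb P}((T/n)^{1-\rho})$. Every estimator has, on some instance, $\mathcal E\ge c(T/n)^{1-\rho}$ with probability at least $c$.*
2. *If $\lambda>\lambda_c$, our estimator has $\mathcal E=O_{\mathbb P}(D_T\log^2(T/n))$.*

**Remark 4.** The proof is in Appendix D. In both regimes, estimation becomes more accurate as the graph grows, however much the GNN itself deteriorates.

## 5 Conclusions

A stable link between labels and edges is enough to monitor a GNN under arbitrary feature drift, and edge reconstruction does so at the optimal rate. Our guarantees hold in probability and concern two classes, known attachment parameters, and independent edges. We have not treated the degree-driven Barabási–Albert process, or determined the lower-order factors at $\lambda=\lambda_c$ and at $\gamma=1/2$.

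## A Algorithm

1. At each time $\tau=n2^j$, draw fresh marks and compute $z$ from the unmarked edges.
2. At each time $T\in[\tau,2\tau)$, mark the new edges and compute $B$ by (1).
3. Fit $\hat{\mathbf w}$ and return (2).

## B Proof for Theorem 1

### B.1 A Resolvent Bound

For $\gamma<s<1-\gamma$, integration gives
$$\int_0^\infty J(u,t)\,t^{-s}dt=\Lambda(s)u^{-s},\qquad\Lambda(s)=\frac\lambda{s-\gamma}+\frac\lambda{1-\gamma-s}.\tag{3}$$
The integrand decreases in $t$, so the right side also bounds the sum over positive integers $t$. Note that $\Lambda(1/2)=\lambda/\lambda_c$.

Assume $\lambda\le\lambda_c$ through Section B.4, so that $\Lambda(\rho)=1$. Fix $0<\alpha<\min(\rho,\frac12-\gamma)/12$ with $\Lambda(\rho+\alpha)\ne1$, and put
$$\psi(u)=(n/u)^\rho,\qquad\psi_+(u)=(n/u)^{\rho+\alpha}.$$
Matrices are indexed by the integers in $(n,T]$, and inequalities are entrywise.

**Lemma 1.** *There is a decreasing function $h\asymp\psi$ such that every nonnegative matrix $K$ with $Kh\le Jh+o(1)\psi_+$ satisfies*
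$$\sum_{j\ge0}K^j\psi_+\lesssim\psi,\qquad\sum_{j\ge0}K^j\mathbf 1\lesssim(T/n)^\rho\psi .$$

*Proof.* Take $h=\psi+a\psi_+$, where $a\neq0$ has the sign of $1-\Lambda(\rho+\alpha)$. For small $|a|$, the function $h$ is decreasing and comparable to $\psi$ on $[n,\infty)$, and $\int_0^nJ(u,t)h(t)dt\ge0$. Also $\int_T^\infty J(u,t)h(t)dt\gtrsim(n/T)^\rho$. By (3),
$$(Jh)(u)\le\int_n^TJ(u,t)h(t)\,dt\le h(u)-c\,\psi_+(u)-c\,(n/T)^\rho .$$
Thus $h-Kh\gtrsim\psi_++(n/T)^\rho\mathbf 1$. Apply $K^j$ and sum the telescoping series. ∎

### B.2 A More Informative Experiment

Fix $y_1,\dots,y_n$, and set $x_v=y_v$ on $[n]$. Let $\sigma$ and the remaining labels be independent uniform signs. Given these, draw independent signs $x_v$, $v>n$, with means $\varepsilon\sigma y_v$, where $\varepsilon^2N\le1$. We will prove the mutual information bound
$$I(\sigma;\text{data})\le C\varepsilon^2N+o(1).\tag{4}$$

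Let $t_0=n$ and $t_{j+1}=t_j+\lceil t_j^{1-\alpha}\rceil$. For $u\in(t_j,t_{j+1}]$, write $\bar u=t_j$. Put $k_j(w)=k(t_j,\bar w)$ for each $j$ with $t_j<T$. On $U_0=(n,T]$, replace the kernel by the larger kernel $k(\bar u,\bar w)$. The original edges can be recovered in law by thinning.

A *field* $f=(f_+,f_-)$ is a pair of nonnegative functions on $U_0$. It generates conditionally independent counts
$$Z_w^\pm\sim\mathrm{Poi}\big(f_\pm(w)(1\pm\theta y_w)\big).$$
For $U\subset U_0$, let $O(U,f)$ consist of the features and counts on $U$ and the edges inside $U$. The sum of the counts from two fields is a sufficient statistic, so observing two fields is equivalent to observing their sum.

Let $\xi_{j,\pm}$ be independent exponential variables with means $t_j^\alpha$. They define a random field $\xi_\pm=\sum_j\xi_{j,\pm}k_j$. Write $O^*(U,f)$ for $O(U,f+\xi)$ together with all the $\xi_{j,\pm}$.

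### B.3 Information Carried by One Node

**Lemma 2.** *Let $O=O^*(U,f)$, and let $\omega$ be an independent uniform sign. Let $E=(E_w)_{w\in U}$ be fresh Poisson counts with means $k_j(w)(1+\theta\omega y_w)$. Put $c_w=\exp(t_j^{-\alpha})\,\theta^2k_j(w)$. Then*
$$I(\sigma;E\mid\omega,O)\le\sum_{w\in U}c_w\,I(\sigma;y_w\mid O),\tag{5}$$
$$I(\omega;E\mid\sigma,O)\le\sum_{w\in U}c_w\,I(y_w;\sigma,O).\tag{6}$$

*Proof.* Let $\chi(s)=(1+s)\log(1+s)-s$. This function is convex, and $0\le\chi(s)\le s^2$.

We use the likelihood formula for counting processes (Brémaud, 1981, Chapter VI). Consider finitely many processes on $[0,1]$ that, given a sigma-field $\mathcal F$ and signs $(s_i)$, are independent Poisson processes with rates $d_i(1+\theta s_i)$. The expected relative entropy of their law given $\mathcal F$, with respect to Poisson processes of rates $d_i$, equals
$$\int_0^1\sum_id_i\,\mathbb E\,\chi\big(\theta\,\mathbb E[s_i\mid\mathcal F,\text{ processes up to time }r]\big)\,dr.\tag{7}$$

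Realize $E$ by such processes. The left side of (5) is (7) with $\mathcal F=(\sigma,\omega,O)$, minus (7) with $\mathcal F=(\omega,O)$.

For a fixed total field, let $m_w$ and $m_w^\sigma$ be the posterior means of $y_w$ without and with knowledge of $\sigma$. For each value of $\omega$, the quantity
$$\mathbb E\left[\chi(\theta\omega m_w^\sigma)-\chi(\theta\omega m_w)\right]$$
is a nonnegative function of the field, by Jensen's inequality. Observing the processes up to time $r$ amounts to replacing $\xi_{j,\omega}$ by $\xi_{j,\omega}+r$. The density of the shifted variable is at most $\exp(t_j^{-\alpha})$ times the original density. The integrand at time $r$ is therefore at most this factor times the integrand at time zero.

At time zero, $\omega$ is independent of both posterior means. Averaging over $\omega$ replaces $\chi$ by its even part $\bar\chi$. Since $\bar\chi''(s)=1/(1-s^2)$, the function $\theta^2\bar\chi(s)-\bar\chi(\theta s)$ is convex and nonnegative. Hence
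$$\mathbb E\left[\bar\chi(\theta m_w^\sigma)-\bar\chi(\theta m_w)\right]\le\theta^2\,\mathbb E\left[\bar\chi(m_w^\sigma)-\bar\chi(m_w)\right]=\theta^2I(\sigma;y_w\mid O).$$
The equality holds because a sign with mean $s$ has entropy $\log2-\bar\chi(s)$. This proves (5).

The left side of (6) is at most (7) with $\mathcal F=(\sigma,\omega,O)$. The same shift argument applies because $\chi\ge0$. Finally, $\mathbb E\bar\chi(\theta m_w^\sigma)\le\theta^2I(y_w;\sigma,O)$. ∎

### B.4 Proof of the Information Bound

Set $K_{uw}=\exp(\bar u^{-\alpha})J(\bar u,\bar w)$. Then $K_{uw}\le(1+Cu^{-\alpha}+Cw^{-\alpha})J(u,w)$. By (3), $Kh\le Jh+Cn^{-\alpha}\psi_+$, so Lemma 1 applies.

**Step 1: the value of one label.** Let $i_u$ be the supremum of $I(\sigma;y_u\mid O^*(U,f))$ over all $U\ni u$ and all deterministic fields $f$. Put $O'=O^*(U\setminus\{u\},f)$, and let $E$ denote the edges at $u$. Then
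$$I(\sigma;y_u\mid O^*(U,f))\le I(\sigma;y_u,Z_u,E,x_u\mid O').$$
Expand the right side by the chain rule. The pair $(y_u,Z_u)$ contributes zero. The contribution of $E$ is bounded by (5), with $\omega=y_u$. The feature contributes at most $\bar\chi(\varepsilon)\le\varepsilon^2$. Thus $i\le\varepsilon^2\mathbf 1+Ki$. Since $i$ is bounded, iteration and Lemma 1 give
$$i\lesssim\varepsilon^2(T/n)^\rho\psi .$$

**Step 2: the labelled nodes.** We have $\sum_{u\le n}k(u,w)\le2nk_0(w)$. The data can therefore be simulated from $O^*(U_0,f)$ with $f_\pm=2nk_0$.

Build this field in $4n$ steps, each adding $k_0$ to one component. For a prescribed sign $\omega$, the information gained is at most twice its average over both signs. By (5), each step gains at most $C\sum_wk_0(w)i_w\lesssim\varepsilon^2(T/n)^\rho$. Therefore
$$I(\sigma;\text{data})\le C\varepsilon^2N+I(\sigma;O^*(U_0,0)).$$

**Step 3: the random field.** Let $\pi=\sum_jt_j^{2\alpha}k_j$, and now let $f=(\pi,\pi)$. Outside an event of probability at most $2\sum_j\exp(-t_j^\alpha)=o(1)$, we have $\xi_\pm\le\pi$. Hence
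$$I(\sigma;O^*(U_0,0))\le I(\sigma;O(U_0,f))+o(1).$$
Flipping $\sigma$ and all labels in $U_0$ shows that $\sigma$ is independent of the features and edges in $U_0$ taken together.

Put $q_w=\max_{U\ni w}I(y_w;\sigma,O^*(U,f))$. Apply (7) to the counts $Z$, with $\mathcal F$ generated by $\sigma$, the features and the edges. We have $\chi(s)\le s^2\le2\bar\chi(s)$, and further observations increase the second moment of a posterior mean. Therefore
$$I(\sigma;O(U_0,f))\le4\sum_w\pi(w)q_w .$$

To bound $q_u$, remove $u$ as in Step 1. Its label is independent of $(\sigma,O')$. Given $(y_u,\sigma,O')$, the observations $x_u,Z_u,E$ are independent, so their information about $y_u$ is subadditive. Their contributions are bounded using $\bar\chi(\varepsilon)\le\varepsilon^2$, formula (7), and (6), respectively. This gives
$$q\le\varepsilon^2\mathbf 1+4\pi+Kq .$$
Block $j$ has order $t_j^{1-\alpha}$ nodes, so
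$$\pi(w)\lesssim\sum_{u>n}u^{3\alpha-1}k(u,w)\lesssim w^{\gamma+3\alpha-1}\le n^{\gamma+3\alpha-1}\psi_+(w).$$
As $\varepsilon^2(T/n)^\rho\le1/n$, Lemma 1 yields $q\lesssim n^{\gamma+3\alpha-1}\psi$. By (3),
$$\sum_w\pi(w)\psi(w)\lesssim\sum_{u>n}u^{3\alpha-1}\psi(u)\lesssim n^{3\alpha}.$$
Thus $\sum_w\pi(w)q_w\lesssim n^{\gamma+6\alpha-1}=o(1)$, which proves (4).

### B.5 From Information to Estimation

**The case $\lambda\le\lambda_c$ and $T\ge Cn$.** Choose $\varepsilon=c_1N^{-1/2}$ with $c_1$ so small that (4) is at most $1/50$. By Pinsker's inequality, every guess of $\sigma$ fails with probability at least $2/5$.

Given $\sigma$, the target $R_T$ has mean $\frac{T-n}{2T}(1-\sigma\varepsilon)$ and variance at most $1/(4T)$. The two means are at least $\varepsilon/2$ apart. Since $\varepsilon^2T=c_1^2(T/n)^{1-\rho}$, for large $C$ the target is within $\varepsilon/8$ of its mean with probability at least $0.95$. On that event, an estimate with error below $\varepsilon/8$ determines $\sigma$. Hence the error is at least $\varepsilon/8$ with probability at least $0.35$.

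**The remaining cases.** Here $N\asymp T$. Use the same prior with $\varepsilon=0$ and the original kernel. Let $y'$ be a conditionally independent posterior draw of the labels given the data.

A node $v>T/2$ has $\sum_{u\le T}k(u,v)\le C$. It is therefore isolated with probability at least $c$, and in that case each of its two labels has posterior probability at least $c$. Consequently $y$ and $y'$ differ in at least $cT$ places with probability at least $c$.

The features after time $n$ are uniform signs independent of $(y,y')$. Given $(y,y')$, the difference $T(R_T(y)-R_T(y'))$ is thus a sum of independent signs, one for each disagreement. So $|R_T(y)-R_T(y')|\ge cT^{-1/2}$ with probability at least $c$. The pairs $(\hat R_T,R_T(y))$ and $(\hat R_T,R_T(y'))$ have the same law, and the triangle inequality gives the bound.

In both cases the labels are balanced with probability $1-o(1)$. Averaging over the prior produces a fixed balanced instance. ∎

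## C Proof for Theorem 2

Let $\Delta=B-\mathbf w\mathbf w^\top$ and $Q=\sum_vy_vz_v$. The theorem rests on two lemmas.

**Lemma 3.** $\mathbb E\|\Delta\|_F^2\lesssim TD_T$.

**Lemma 4.** *The mean $m=\mathbb EQ$ is positive, $\operatorname{Var}Q\lesssim m^2\log^2n/n$, and $\mathbb E\|z\|^2\lesssim m^2/N$.*

Take $\Omega=\{Q\ge m/2\}$. Chebyshev's inequality gives the bound on $\mathbb P(\Omega^c)$. Writing $\hat{\mathbf w}\hat{\mathbf w}^\top-\mathbf w\mathbf w^\top$ as the symmetric part of $(\hat{\mathbf w}-\mathbf w)(\hat{\mathbf w}+\mathbf w)^\top$ gives
$$\|\hat{\mathbf w}-\mathbf w\|\,\|\hat{\mathbf w}+\mathbf w\|\le\sqrt2\,\|\hat{\mathbf w}\hat{\mathbf w}^\top-\mathbf w\mathbf w^\top\|_F\le2\sqrt2\,\|\Delta\|_F .$$
On $\Omega$, we have $\|\hat{\mathbf w}+\mathbf w\|\ge\mathbf w_1\ge m/(2\|z\|)$. Therefore
$$|\hat R_T-R_T|\,\mathbf 1_\Omega\lesssim\frac{\|z\|}m\cdot\frac{\|\Delta\|_F}{\sqrt T}.\tag{8}$$
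Cauchy–Schwarz now proves the main assertion. The variants are treated in Section C.5.

### C.1 Proof of Lemma 3

Condition on the unmarked edges. This fixes $z$ and the trained GNN. Let $\mu_e=\mathbb EH_e\le2p$, and let $\nabla_e$ denote the change caused by adding one marked copy of $e$. For a family of bounded functions $\phi_e(H)$, put
$$\mathcal I(\phi)=\sum_e\big[H_e\,\phi_e(H-\mathbf 1_e)-\mu_e\phi_e(H)\big].$$
By (1), $\Delta=\mathcal I(\Phi)/(p\theta)$.

The Poisson identity $\mathbb E[H_eg(H)]=\mu_e\mathbb Eg(H+\mathbf 1_e)$ gives $\mathbb E[\mathcal I(\phi)g]=\sum_e\mu_e\mathbb E[\phi_e\nabla_eg]$. Also $\nabla_e\mathcal I(\phi)=\phi_e+\mathcal I(\nabla_e\phi)$. Together these yield the classical isometry
$$\mathbb E\,\mathcal I(\phi)^2=\sum_e\mu_e\mathbb E\phi_e^2+\sum_{e,e'}\mu_e\mu_{e'}\,\mathbb E[\nabla_{e'}\phi_e\,\nabla_e\phi_{e'}].$$
Apply it to each entry $\phi$ of $\Phi$. Since $\sum_e\|\Phi_e\|_F^2\lesssim1$, the first term contributes $O(T)$ to $\mathbb E\|\Delta\|_F^2$. It remains to bound the expectation of $\sum_{e,e'}|\nabla_{e'}\phi_e\,\nabla_e\phi_{e'}|$.

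Let $\Gamma_{uv}=\mathbf 1\{\operatorname{dist}(u,v)\le L\}$ and $\Pi=\sum_{u,v}\Gamma_{uv}$. Adding an edge changes $b_v$ only if one of its endpoints is within distance $L$ of $v$.

For the $(1,1)$ entry, the sum vanishes. For the $(2,2)$ entry, it has $O(T^2\Pi)$ nonzero terms, each $O(T^{-2})$. For the mixed entry, put $\hat z=|z|/\|z\|$. If $\nabla_{u'v'}b_v$ and $\nabla_{uv}b_{v'}$ are both nonzero, then $\Gamma_{vv'}+\Gamma_{vu'}\Gamma_{v'u}\ge1$. The sum is therefore at most
$$\frac CT\sum_{u,v,u',v'}\hat z_u\hat z_{u'}\big(\Gamma_{vv'}+\Gamma_{vu'}\Gamma_{v'u}\big)\le\frac CT\big(T\Pi+\|\Gamma\mathbf 1\|^2\big)\lesssim\Pi .$$

Counting self-avoiding paths gives $\mathbb E\Pi\le T\sum_{j\le L}(2\|k\|)^j$, where $\|k\|$ is the operator norm on $[T]$. For $\gamma<1/2$, the Schur test with $u^{-1/2}$ and (3) give $\|k\|\lesssim1$. For $\gamma=1/2$, the kernel has rank one and $\|k\|\lesssim\log T$. ∎

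### C.2 Expansion of the Pseudo-Labels

Lemma 4 is immediate when $\tau\le C_0n$. Assume from now on that $\tau>C_0n$, with $C_0$ large.

Put $Y_{uv}=y_uy_vX_{uv}$ and $Y_{ov}=y_vX_{ov}$. These variables are independent over the pairs in $\{o\}\cup(n,\tau]$. Their means $M$ and variances $V$ satisfy
$$M_{uv}=J(u,v)-\theta^2p,\qquad V_{uv}=M_{uv}(1+\theta y_uy_v),$$
$$M_{ov}=\sum_{u\le n}M_{uv}\asymp(n/v)^{1-\gamma},\qquad V_{ov}\le2M_{ov}.$$
As matrices, $M$ and $V$ exclude $o$ and have zero diagonal. Since $p/k(u,v)\le(u\vee v)/(4\tau)$, for $u\ne v$ we have
$$J(u,v)\,e^{-(u+v)/\tau}\le M_{uv}\le J(u,v).\tag{9}$$

For an edge set $S$, write $Y(S),M(S),V(S)$ for the products over $S$. Then $y_vz_v$ is the sum of $Y(P)$ over admissible paths ending at $v$. Expand each $Y_e$ about its mean. By orthogonality, any family of self-avoiding paths satisfies
$$\mathbb E\Big(\sum_PY(P)\Big)^2=\sum_SV(S)\Big(\sum_{P\supseteq S}M(P\setminus S)\Big)^2.\tag{10}$$
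The term $S=\emptyset$ is the squared mean. Every other contributing $S$ is a union of vertex-disjoint paths, which we call *segments*.

### C.3 Proof of Lemma 4 for $\lambda<\lambda_c$

We prove that $m\gtrsim N$, $\operatorname{Var}Q\lesssim N^2/n$ and $\mathbb E\|z\|^2\lesssim N$.

**Mean.** Start a Markov chain at $s_0$ uniform on $[n/2,n]$, with transition density $J(s,s')(s/s')^\rho$. This density integrates to one by (3). Then $\log s_i$ is a random walk. Its step density is $\lambda e^{-(\rho-\gamma)t}$ for $t>0$ and $\lambda e^{(1-\gamma-\rho)t}$ for $t<0$, and its drift is $2\kappa$.

By the strong law, and because the first step is unbounded above, the event that $s_i\ge2ne^{\kappa i}$ for all $i\ge1$ has probability at least some $c_0>0$.

The walk is transient, so its expected number of visits to unit intervals is uniformly bounded. Convolving with the step density shows that, from any start,
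$$\sum_{i\ge1}\mathbb P(s_i\in ds)\le C\,ds/s.\tag{11}$$
Fix $\delta$ with $\delta^{\rho-\gamma}\le c_0/4$, and take $C_0>1/\delta$. Let $l$ be the first time that $s_l\ge\delta\tau$. We exclude three events.

- The overshoot of the walk is exponential, so $\mathbb P(s_l>\tau)\le c_0/4$.
- By (11) and Markov's inequality, $\sum_is_i\mathbf 1\{s_i\le\tau\}>C\tau$ has probability at most $c_0/4$ for large $C$.
- Applying (11) twice, the probability that $s_i\ge n$ and $|s_j-s_i|<1$ for some $1\le i<j$ is $O(\int_n^\infty s^{-2}ds)\le c_0/4$.

On the remaining event, which has probability at least $c_0/4$, the path $(o,\lfloor s_1\rfloor,\dots,\lfloor s_l\rfloor)$ is admissible. Rounding down increases $J$, and the exponential factors in (9) have product at least $c$. Moreover, $\prod_iJ(s_{i-1},s_i)$ equals $(s_l/s_0)^\rho$ times the product of the transition densities. Integrating over these trajectories gives
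$$m\gtrsim\frac n2\cdot\frac{c_0}4\cdot\Big(\frac{\delta\tau}n\Big)^\rho\gtrsim N .$$

**Resolvents.** We use Lemma 1 on $(n,\tau]$. It applies to $M$ by (9). The function $w\mapsto J(u,w)h(w)$ is decreasing, so balance and summation by parts give
$$\Big|\sum_wJ(u,w)h(w)y_w\Big|\lesssim n^{3/4}J(u,n)+\sum_wJ(u,w)\psi(w)w^{-1/4}\lesssim n^{-1/4}\psi_+(u).$$
Hence Lemma 1 also applies to $V$.

Put $G=\sum_{j\ge0}M^j$, $G^\circ=G-\mathrm{Id}$, $G_V=\sum_{j\ge0}V^j$, and $G(o,v)=\sum_uM_{ou}G(u,v)$. Since $J(u,v)\le\lambda(uv)^{-1/2}$ and $\Lambda(1/2)<1$, equation (3) gives
$$G^\circ(u,v)\lesssim(uv)^{-1/2},\qquad\sum_vG(u,v)v^{-1/2}\lesssim u^{-1/2},\qquad G(o,v)\lesssim(n/v)^{1/2}.\tag{12}$$

**Second moments.** Suppose $S$ has $r\ge1$ segments. A path can traverse them in at most $2^rr!$ orders and orientations. Apply Cauchy–Schwarz over these choices in (10).

Both ends of the gap after the $j$-th segment have index at least $ne^{\kappa j}$. Accordingly, define
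$$W_j(u,v)=G^\circ(u,v)^2\,\mathbf 1\{u,v\ge ne^{\kappa j}\},\qquad f(v)=V_{ov}+G(o,v)^2 .$$
The two terms of $f$ cover a first segment that does or does not contain $o$. Dropping all other constraints, the sets with $r$ segments contribute at most
$$2^rr!\,\big\langle f,\ G_VW_1G_VW_2\cdots W_{r-1}G_V\,\varphi\big\rangle.\tag{13}$$
Here $\varphi(u)=(\sum_vG(u,v))^2$ for $\operatorname{Var}Q$, and $\varphi(u)=\sum_vG(u,v)^2$ for $\mathbb E\|z\|^2$.

In the first case, $\varphi\lesssim(\tau/n)^{2\rho}\psi_+$ by Lemma 1. In the second, $\varphi\lesssim1$ by (12). Thus $G_V\varphi$ is at most $C(\tau/n)^{2\rho}\psi$ and $C(\tau/n)^\rho\psi$, respectively.

By (12), $W_j(u,v)\lesssim e^{-\kappa j/2}(n/u)^\alpha(n/v)^\alpha G(u,v)$. Lemma 1 then gives $W_j\psi\lesssim e^{-\kappa j/2}\psi_+$, and hence
$$G_VW_j\psi\le Ce^{-\kappa j/2}\psi .$$
Because $\rho>\gamma$, we also have
$$\langle f,\psi\rangle\lesssim\sum_{v>n}(n/v)^{1-\gamma+\rho}\lesssim n .$$
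The series $\sum_rr!\,C^re^{-\kappa r(r-1)/4}$ converges. Summing (13) therefore gives $O(n(\tau/n)^{2\rho})=O(N^2/n)$ in the first case and $O(N)$ in the second. Finally, the empty set contributes $\sum_vG(o,v)^2\lesssim n\log(\tau/n)\lesssim N$ to $\mathbb E\|z\|^2$. ∎

### C.4 Proof of Lemma 4 for $\lambda>\lambda_c$

**The window.** Restrict $M$ and $V$ to $(\delta^2\tau,\delta\tau]$, and take $C_0>\delta^{-2}$. Put $d=\log(1/\delta)$. By (9), the Rayleigh quotient of $M$ at the vector $u^{-1/2}$ is at least
$$\frac{\lambda e^{-2\delta}}d\int_0^d\!\!\int_0^de^{-(1/2-\gamma)|s-t|}\,ds\,dt-o(1).$$
As $\delta\to0$, the main term tends to $\lambda/\lambda_c\in(1,\infty]$. Fix $\delta$ so that the top eigenvalue $\nu$ of $M$ is at least $1+c$.

The off-diagonal entries of $M$ have order $1/\tau$, and each column has total variation $O(1/\tau)$. The eigenvalue equation then shows that the Perron vector $\phi$, normalized to have average one, satisfies $\phi\asymp1$ and has bounded total variation. Balance and summation by parts give $\sum_wM_{uw}\phi_wy_w=O(\tau^{-1/4})$. Hence $V\phi\le(\nu+o(1))\phi$.

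All admissible paths have the same length, and the lemma is invariant under scaling $z$. We may therefore divide the root variables by $n^{1-\gamma}\tau^\gamma\ge n$ and all other variables by $\nu$. After this rescaling, there is a constant $\zeta<1$ such that, for all $j\ge1$,
$$M_{ov}\asymp\frac1\tau,\qquad M^j\mathbf 1\asymp1,\qquad M^j(u,v)\lesssim\frac1\tau,\qquad\sum_vV_{ov}\lesssim\frac1n,\qquad V^j\mathbf 1\lesssim\zeta^j .$$
Choose $C_1$ so that $\zeta^l\le1/\tau$.

**Mean.** The walks of length $l$ from $o$ have total $M$-weight of order one. Those with a repeated node have weight $O(l^2/\tau)$. Thus $m\asymp1$.

**Variance.** In (10), call a segment *free* if it avoids $o$. The total $V$-weight of all possible free segments is $O(\tau)$. That of all segments containing $o$ is $O(1/n)$.

Each free segment has at most $2l$ positions and orientations in a path, and the gap before it has $M$-weight $O(1/\tau)$. With $r$ free segments, the inner sum in (10) is therefore at most $C(Cl/\tau)^r$. It follows that
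$$\operatorname{Var}Q\lesssim\frac1n\sum_{r\ge0}\Big(\frac{Cl^2}\tau\Big)^r+\sum_{r\ge1}\Big(\frac{Cl^2}\tau\Big)^r\lesssim\frac{\log^2n}n .$$

**Norm.** Apply (10) to $z_v$. The sets $S$ that form an entire path contribute $O(\zeta^l)=O(1/\tau)$ after summing over $v$.

Any other $S$ consists of a possibly empty segment at $o$, a possibly empty segment at $v$, and $r\ge0$ further segments. The first two have total $V$-weight $O(1)$. There are $r+1$ gaps, so the inner sum is at most $(C/\tau)(Cl/\tau)^r$. These sets contribute at most $C\tau^{-2}\sum_r(Cl^2/\tau)^r$ for each $v$. Hence $\mathbb E\|z\|^2\lesssim1/\tau\lesssim m^2/N$. ∎

### C.5 The Critical Case and Unbalanced Labels

Multiply every $X_e$ by $\eta=\lambda'/\lambda\le1$, and use the admissible paths for $\lambda'$. The means become $M'=\eta M$, which are exactly the means for the parameter $\lambda'$. The variances become
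$$V'_{uv}=\eta M'_{uv}(1+\theta y_uy_v)\le M'_{uv}(1+\theta y_uy_v).$$
The proof of Lemma 4 therefore applies unchanged.

Balance was used only to bound $Vh$ and $V\phi$. If $\eta(1+|\theta|)\le1$, then $V'\le M'$, and both bounds hold for all labels. Lemma 3 does not use balance. ∎

## D Proof for Theorem 3

The vector $z$ and the event $\Omega$ are the same throughout each epoch $[\tau,2\tau)$. There are $O(\log(T/n))=O(\sqrt n)$ epochs, so all these events hold together with probability $1-o(1)$.

Let $\mathcal E_\tau$ be the contribution of one epoch. By (8), Lemmas 3 and 4, and Cauchy–Schwarz,
$$\mathbb E\left[\mathcal E_\tau^{1/2}\mathbf 1_\Omega\right]\lesssim\begin{cases}(\tau/n)^{(1-\rho)/2},&\lambda<\lambda_c,\\ D_T^{1/2},&\lambda>\lambda_c.\end{cases}$$
Since $\mathcal E^{1/2}\le\sum_\tau\mathcal E_\tau^{1/2}$, Markov's inequality gives both upper bounds.

For the lower bound, use the first prior in Section B.5 and average $R_t$ over $T/2<t\le T$. Given $\sigma$, this average has variance $O(1/T)$, and its two conditional means differ by at least $\varepsilon/2$. By the same testing argument, the average of the estimates has error at least $\varepsilon/8$ with probability at least $c$ on some balanced instance. On that event, $\mathcal E\gtrsim T\varepsilon^2\asymp(T/n)^{1-\rho}$. ∎

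## E Related Work

### E.1 Label-Free Performance Estimation

The problem, and the idea of approaching it by reconstructing a perturbed graph, are due to Lu et al. (2024). Bahi (2026) identifies label-free accuracy estimation as the main unresolved step in calibrating GNNs under shift, and suggests exploiting homophily. To our knowledge, no minimax rate for the temporal problem was previously known.

Outside graphs, Parisi et al. (2014) and Steinhardt & Liang (2016) recover accuracy from low-rank moments of conditionally independent views. Our rank-one fit follows that principle. Message passing makes the two ends of an edge dependent, which is why we delete the edge. The identity behind this step is classical (Hudson, 1978; Last & Penrose, 2018), and the variance formula in Section C.1 is the Kabanov–Skorohod isometry.

### E.2 Inference and Percolation in Random Graphs

The recovery threshold of the static two-class block model is due to Mossel et al. (2015, 2018) and Massoulié (2014). Our pseudo-labels adapt their path statistics and those of Hopkins & Steurer (2017), and Section C.4 is close to those analyses. Section C.3 works below the threshold, where the paths must cross arbitrarily many time scales. Kanade et al. (2014) study partly labelled static block models, and Hajek & Sankagiri (2018) study label recovery under preferential attachment.

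The value $\lambda_c$ is the known percolation threshold of this kernel family (Bollobás et al., 2007; Mörters & Schleicher, 2025). For $0<\gamma<1/2$ and density $\lambda<\lambda_c$, Mörters and Schleicher show that the largest component has size $T^{\rho+o(1)}$. The random walk in Section C.3 is the tilted version of their branching random walk. Our results show that their exponent also governs an estimation problem, even when the observed graph has a giant component.

Polyanskiy & Wu (2018) and Abbe & Boix-Adserà (2020) bound mutual information by percolation. For block models, the bound of Polyanskiy and Wu has $(\sqrt{1+\theta}-\sqrt{1-\theta})^2$ in place of $\theta^2$, which would give the wrong exponent and threshold here. Lemma 2 removes this loss. Revealing a random amount of side information is an idea from pinning arguments (Montanari, 2008; Coja-Oghlan et al., 2018). Our exponential field makes the resulting error multiplicative, so the bound survives iteration across all time scales.
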